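\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Kf}{Kf}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{An elementary proof of the Boumal--Cheng theorems\\ on the Kirchhoff index of \ER{} graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kirchhoff index of a connected graph is the sum of the effective resistances between all pairs of nodes. For \ER{} graphs with $n$ nodes and edge probability $p$ such that $np\gg\log^6 n$, Boumal and Cheng computed its mean to second order and bounded its fluctuation, starting from the concentration of the Laplacian spectrum. We give a short proof of both theorems that estimates no eigenvalue. Foster's theorem gives the mean resistance across an edge, and the same formula, applied to several sparser graphs, gives an exponential tail bound. The fluctuation then reduces to that of the number of edges. The proof needs only $np\geq100\log n$. It removes the logarithmic factor from the error in the mean and, for a fixed confidence level and large $n$, halves the constant in the fluctuation bound.

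\vspace{3mm}
\noindent Keywords: Kirchhoff index, effective resistance, \ER{} graphs, Foster's theorem, pseudoinverse of graph Laplacian.
\end{abstract}

\section{Introduction}

Let $H$ be a simple graph on the nodes $1,\ldots,n$, viewed as an electrical network whose edges are unit resistors. For a pair of nodes $e=\{i,j\}$ with $i<j$, let $b_e\in\mathbb{R}^n$ have entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. The Laplacian of $H$ is $\bfL_H=\sum_{e\in H}b_eb_e^\top$, and $\bfL_H^\dagger$ is its Moore--Penrose pseudoinverse. When $i$ and $j$ lie in the same component, the \emph{effective resistance} between them is
\[
R_H(e)=b_e^\top\bfL_H^\dagger b_e .
\]
For connected $H$, the \emph{Kirchhoff index} of Klein and Randi\'c~\cite{KR} is the sum of these resistances over all pairs. Since $\sum_e b_eb_e^\top=n\mathbf{I}-\one\one^\top$ and $\bfL_H^\dagger\one=0$, it satisfies
\begin{equation}\label{eq:Kf}
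\Kf(H)=\sum_e R_H(e)=n\trace(\bfL_H^\dagger).
\end{equation}
The same trace governs the best accuracy with which $n$ positions can be estimated from noisy differences measured along the edges~\cite{BH}. This synchronization problem led Boumal and Cheng~\cite{BC} to study it on \ER{} graphs with edge probability $p$. Assuming $np\gg\log^6n$, they determined its expectation to second order and bounded its deviation from the expectation.

Their proof is spectral. It first confines all nontrivial Laplacian eigenvalues to a short interval, by means of a random matrix estimate of Chung, Lu and Vu~\cite{CLV}. It then expands the trace in a power series, and applies Kutin's extension~\cite{Kutin} of McDiarmid's inequality. One can substitute a matrix Chernoff bound~\cite{Tropp} in the first step, which allows sparser graphs but still rests on a concentration theorem for random matrices. Jonasson~\cite{Jonasson} and Sylvester~\cite{Sylvester} avoid the spectrum by constructing flows in the random graph. In this way Sylvester obtains the leading order of the Kirchhoff index for sparse graphs, closer to the connectivity threshold than we reach here.

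We prove the two theorems of~\cite{BC} with no spectral estimate and no construction of flows. Our starting point is Foster's theorem~\cite{Foster}: the resistances across the \emph{edges} of a connected graph sum to $n-1$. By symmetry, this determines the mean resistance across an edge of a random graph. The resulting upper bound holds at every density, so it can be applied to $k$ independent graphs of density $p/k$, and this turns it into a tail bound. That argument takes a few lines and replaces the random matrix input. Foster's theorem also gives an exact formula for the Kirchhoff index, from which both the mean and the fluctuation can be read.

The individual devices have precedents. Cohen et al.~\cite[Thm.~1]{Cohen} use the same averaging argument for the leverage scores of uniformly sampled rows of a matrix. Amplifying a probability through a union of independent samples is the method of Bollob\'as and Thomason~\cite{BT}. Benjamini and Rossignol~\cite[\S2]{BR} bound the variance of a resistance by fourth powers of currents, as we do in Section~\ref{sec:var}. The second moment computation that ends that section is the discrete Skorokhod isometry~\cite{Privault}. What we add is their combination with the formula~\eqref{eq:key} below, which we have not seen in the literature.

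\section{Contribution}

Let $G$ be the \ER{} graph with $n\geq2$ nodes and edge probability $p=p_n\in(0,1)$. Thus the indicators $A_e$ of the events $e\in G$ are independent and have mean $p$. Write
\[
d=np,\qquad q=1-p,\qquad N=\binom n2,\qquad \xi_e=A_e-p,\qquad S=\sum_e\xi_e .
\]
Here $S$ is the centered number of edges, and $pN=(n-1)d/2$. As in~\cite{BC}, we study
\[
X_n=p\trace(\bfL_G^\dagger),
\]
which is always finite and equals $p\Kf(G)/n$ when $G$ is connected. Logarithms are natural, and all constants implied by $\calO(\cdot)$ are absolute.

\begin{assumption}\label{as}
$np\geq100\log n$.
\end{assumption}

For large $n$, this follows from the hypothesis $np/\log^6n\to\infty$ of~\cite{BC}.

Let $G+e$ and $G-e$ be the graphs obtained from $G$ by making the edge $e$ present and absent, respectively. The proof is organized around the resistance across $e$ once $e$ has been inserted:
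\[
s_e=s_e(G)=R_{G+e}(e)\in(0,1].
\]
The $s_e$ all have the same distribution, and $s_e$ is independent of $A_e$. Define
\[
E_n=\{s_e\leq1/2\text{ for every pair }e\}.
\]
On $E_n$ the graph is connected, because a pair $e$ joining two components would be a bridge of $G+e$ and would have $s_e=1$. We shall see that on $E_n$, Foster's theorem gives
\begin{equation}\label{eq:key}
nX_n=n-1-\sum_e\xi_es_e+p\sum_e(1-A_e)\frac{s_e^2}{1-s_e}.
\end{equation}
If every $s_e$ were equal to $2/d$, the right-hand side would be about $(n-1)(1+2q/d)-2S/d$. Two lemmas justify this substitution.

\begin{lemma}\label{lem:tail}
For every integer $k\geq1$, we have $\Prob[s_e>4k/d]\leq2^{-k}$. Under Assumption~\ref{as},
\[
\E s_e^3=\calO(d^{-3}),\qquad \Prob[\lnot E_n]\leq n^{-6},\qquad \E s_e=\frac2d+\calO(n^{-6}).
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Let $u_e=s_e-2/d$. Under Assumption~\ref{as},
\[
\E u_e^2=\calO(d^{-3})\qquad\text{and}\qquad\E\Big(\sum_e\xi_eu_e\Big)^2=\calO(n/d^2).
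\]
\end{lemma}

Taking expectations in~\eqref{eq:key} then leads to the first theorem.

\begin{theorem}[Expectation]\label{thm:mean}
Under Assumption~\ref{as},
\[
\E X_n=1+\Big(2\,\frac{1-p}{p}-1\Big)\frac1n+\calO\Big(\frac1{(np)^2}\Big).
\]
\end{theorem}

The second theorem compares $X_n$ with the number of edges.

\begin{theorem}[Fluctuation]\label{thm:fluct}
Under Assumption~\ref{as},
\begin{equation}\label{eq:linear}
\E\Big|np\,(X_n-\E X_n)+\frac{2S}{n}\Big|=\calO\Big(\frac1{\sqrt{np}}\Big).
\end{equation}
Consequently, for every $c>1$ and $0<\epsilon\leq1/2$ there is an $n_0=n_0(c,\epsilon)$ such that, if $n\geq n_0$ and Assumption~\ref{as} holds, then with probability at least $1-2\epsilon$,
\begin{equation}\label{eq:fluct}
|X_n-\E X_n|\leq c\,\frac{\sqrt{\log(1/\epsilon)}}{np}.
\end{equation}
\end{theorem}

These statements imply Theorems~1 and~2 of~\cite{BC}. There, the error in the expectation is $\calO(\log^2n/(np)^2)$, the constant $c$ is $2.02$ or any other number above $2$, and the probability is $1-2\epsilon-3.01/n^4$. As in the statement given there, $\epsilon$ is fixed before $n_0$. (The argument in~\cite{BC} produces a threshold that does not depend on $\epsilon$. This is not part of that statement, and we do not claim it.)

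Two examples show what~\eqref{eq:linear} adds to the tail bound.

\begin{example}[constant $p$]
For fixed $p\in(0,1)$, the central limit theorem for $S$ shows that $np(X_n-\E X_n)$ converges in distribution to $\mathcal N(0,2pq)$. At $p=1/2$, the limiting probability that~\eqref{eq:fluct} fails is therefore $\epsilon^{c^2+o(1)}$ as $\epsilon\to0$. Hence Theorem~\ref{thm:fluct} does not extend to any $c<1$.
\end{example}

\begin{example}[vanishing $p$]
Suppose that $p\to0$ and that Assumption~\ref{as} holds. Since $\E(2S/n)^2\leq2p$, we obtain $\E|X_n-\E X_n|=o(1/(np))$.
\end{example}

Sections~\ref{sec:tail} and~\ref{sec:var} prove the lemmas, and Sections~\ref{sec:mean} and~\ref{sec:fluct} prove the theorems.

\paragraph{Standard facts.}
We use Rayleigh's monotonicity law~\cite[Ch.~2]{LP}: adding edges never increases an effective resistance. In particular, the resistance between two nodes is at most the length of any path joining them. Foster's theorem is the computation
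\begin{equation}\label{eq:foster}
\sum_eA_es_e=\sum_{e\in G}b_e^\top\bfL_G^\dagger b_e=\trace(\bfL_G^\dagger\bfL_G)=\rank\bfL_G\leq n-1,
\end{equation}
with equality when $G$ is connected. Finally, let $f$ be an edge of a connected graph $H$ with $R_H(f)<1$. Then $f$ is not a bridge, and the Sherman--Morrison formula for the inverse of $\bfL_H-b_fb_f^\top$ on $\one^\perp$ gives, for every pair $e$,
\begin{equation}\label{eq:delete}
R_{H-f}(e)=R_H(e)+\frac{(b_f^\top\bfL_H^\dagger b_e)^2}{1-R_H(f)}.
\end{equation}
The inequalities of Efron--Stein and Hoeffding are recalled where they are used.

\section{Proof of Lemma~\ref{lem:tail} about the tail of $s_e$}\label{sec:tail}

Take expectations in~\eqref{eq:foster}. By independence and symmetry, the left-hand side has mean $pN\,\E s_e$. Thus, for every edge probability $p$,
\begin{equation}\label{eq:Es}
\E s_e=\frac2{np}\cdot\frac{\E\rank\bfL_G}{n-1}\leq\frac2{np}.
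\end{equation}

Let $G_1,\ldots,G_k$ be independent \ER{} graphs on the same $n$ nodes, with edge probability $p/k$. By~\eqref{eq:Es} and Markov's inequality, each $s_e(G_j)$ exceeds $4k/d$ with probability at most $1/2$. The union of the $G_j$ is an \ER{} graph with edge probability $1-(1-p/k)^k\leq p$, so we may realize it as a subgraph of $G$. Monotonicity then gives $s_e(G)\leq\min_js_e(G_j)$, and therefore
\[
\Prob[s_e>4k/d]\leq2^{-k}.
\]

The other three claims follow. First,
\[
\E s_e^3\leq\sum_{k\geq0}\Big(\frac{4(k+1)}d\Big)^32^{-k}=\calO(d^{-3}).
\]
Second, under Assumption~\ref{as}, the choice $k=\lfloor d/8\rfloor$ and a union bound give
\[
\Prob[\lnot E_n]\leq N2^{1-d/8}\leq n^{2-12.5\log2}\leq n^{-6}.
\]
Third, $\rank\bfL_G=n-1$ on $E_n$, so~\eqref{eq:Es} places $\E s_e$ between $(1-n^{-6})\,2/d$ and $2/d$.\qed

\section{Proof of Lemma~\ref{lem:var} about the second moments}\label{sec:var}

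For a function $g$ of the graph, let $\Delta_fg=g(G-f)-g(G+f)$, which is independent of $A_f$. Both claims will follow from the estimate
\begin{equation}\label{eq:Gamma}
\Gamma:=p\sum_f\E(\Delta_fs_e)^2=\E\sum_{f\in G}(\Delta_fs_e)^2=\calO(d^{-3}).
\end{equation}
Note that $\Delta_es_e=0$ and that, by symmetry, $\Gamma$ does not depend on $e$.

To prove~\eqref{eq:Gamma}, suppose that $E_n$ holds, and put $H=G+e$ and $v=\bfL_H^\dagger b_e$. Since $\bfL_Hv=b_e$, the potential $v$ is harmonic away from the two ends of $e$, so it attains its maximum and minimum there. Hence
\[
|b_f^\top v|\leq b_e^\top v=s_e\quad\text{for all }f,\qquad\text{while}\qquad\sum_{f\in H}(b_f^\top v)^2=v^\top\bfL_Hv=s_e .
\]
Every edge $f\neq e$ of $G$ has $R_H(f)\leq R_G(f)=s_f\leq1/2$, so~\eqref{eq:delete} gives $0\leq\Delta_fs_e\leq2(b_f^\top v)^2$. It follows that
\[
\sum_{f\in G}(\Delta_fs_e)^2\leq4\sum_{f\in H}(b_f^\top v)^4\leq4s_e^3 .
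\]
Off $E_n$, the left-hand side is at most $N$. Thus $\Gamma\leq4\,\E s_e^3+Nn^{-6}=\calO(d^{-3})$ by Lemma~\ref{lem:tail}.

For independent Bernoulli variables, the Efron--Stein inequality~\cite[Thm.~3.1]{BLM} reads $\Var g\leq pq\sum_f\E(\Delta_fg)^2$. It gives the first claim:
\[
\E u_e^2=\Var s_e+(\E u_e)^2\leq\Gamma+\calO(n^{-12})=\calO(d^{-3}).
\]

For the second claim, expand the square. Each diagonal term is $\E[\xi_e^2u_e^2]=pq\,\E u_e^2$. For $e\neq f$, condition on all indicators other than $A_e$ and $A_f$. Then $\xi_fu_e$ depends only on $A_f$ and has mean $-pq\,\Delta_fs_e$. Likewise, $\xi_eu_f$ depends only on $A_e$ and has mean $-pq\,\Delta_es_f$. Therefore
\[
\E[\xi_eu_e\,\xi_fu_f]=p^2q^2\,\E[\Delta_fs_e\,\Delta_es_f]\leq\frac{p^2}2\Big(\E(\Delta_fs_e)^2+\E(\Delta_es_f)^2\Big).
\]
Summing over $e$ and $f$ bounds $\E(\sum_e\xi_eu_e)^2$ by $pN(\E u_e^2+\Gamma)=\calO(n/d^2)$.\qed

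\section{Proof of Theorem~\ref{thm:mean} about the expectation}\label{sec:mean}

We first check~\eqref{eq:key}. Suppose that $E_n$ holds. If $e\in G$, then $R_G(e)=s_e$. If $e\notin G$, then~\eqref{eq:delete} with $H=G+e$ and $f=e$ gives $R_G(e)=s_e+s_e^2/(1-s_e)$. By~\eqref{eq:Kf},
\[
nX_n=p\sum_eR_G(e)=p\sum_es_e+p\sum_e(1-A_e)\frac{s_e^2}{1-s_e}.
\]
Writing $p=A_e-\xi_e$ and using~\eqref{eq:foster} turns $p\sum_es_e$ into $n-1-\sum_e\xi_es_e$. This proves~\eqref{eq:key}.

Now define a remainder $Z$, for every graph, by
\begin{equation}\label{eq:Z}
nX_n=n-1-\sum_e\xi_es_e+p\sum_e(1-A_e)s_e^2+Z .
\end{equation}
On $E_n$, formula~\eqref{eq:key} shows that $0\leq Z\leq2p\sum_es_e^3$. Off $E_n$, a crude bound is enough. Within a component of $m$ nodes all resistances are below $m$, so by~\eqref{eq:Kf} that component contributes at most $m^2$ to $\trace(\bfL_G^\dagger)$. Hence $0\leq X_n\leq n^2$ and $|Z|=\calO(n^3)$. By Lemma~\ref{lem:tail},
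\begin{equation}\label{eq:EZ}
\E|Z|=\calO(pNd^{-3}+n^{-3})=\calO(n/d^2).
\end{equation}

Take expectations in~\eqref{eq:Z}. Since $s_e$ is independent of $A_e$, the first sum has mean zero and $\E[(1-A_e)s_e^2]=q\,\E s_e^2$. The two lemmas give
\[
\E s_e^2=\frac4{d^2}+\frac4d\,\E u_e+\E u_e^2=\frac4{d^2}+\calO(d^{-3}).
\]
As $pN=(n-1)d/2$, we conclude that
\[
\E X_n=\Big(1-\frac1n\Big)\Big(1+\frac{2q}d\Big)+\calO(d^{-2}).
\]
This is the stated formula, because $1/(nd)\leq d^{-2}$.\qed

\section{Proof of Theorem~\ref{thm:fluct} about the fluctuation}\label{sec:fluct}

Substitute $s_e=2/d+u_e$ and $\sum_e(1-A_e)=qN-S$ in~\eqref{eq:Z}. This gives
\begin{equation}\label{eq:W}
nX_n=(n-1)\Big(1+\frac{2q}d\Big)-\frac{2S}d+W,
\end{equation}
where
\[
W=-\sum_e\xi_eu_e+p\sum_e(1-A_e)\Big(\frac{4u_e}d+u_e^2\Big)-\frac{4pS}{d^2}+Z .
\]
By Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality, the first two terms of $W$ have mean absolute values $\calO(\sqrt n/d)$ and $\calO(pNd^{-5/2})$. The last two have mean absolute value $\calO(n/d^2)$, by $\E S^2\leq n^2$ and~\eqref{eq:EZ}. Since $1\leq d\leq n$, we get $\E|W|=\calO(nd^{-3/2})$. Centering~\eqref{eq:W} and multiplying by $p$ yields
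\[
d\,(X_n-\E X_n)+\frac{2S}n=p\,(W-\E W).
\]
The right-hand side has mean absolute value at most $2p\,\E|W|=\calO(d^{-1/2})$, which proves~\eqref{eq:linear}.

Hoeffding's inequality~\cite[Thm.~2.8]{BLM} states that $\Prob[|S|\geq x]\leq2\exp(-2x^2/N)$ for $x>0$. Since $N\leq n^2/2$, it gives $\Prob[|2S/n|\geq t]\leq2\exp(-t^2)$. Combining this with~\eqref{eq:linear} and Markov's inequality, we obtain for all $t,\delta>0$
\[
\Prob\big[d\,|X_n-\E X_n|>t+\delta\big]\leq2\exp(-t^2)+\calO\Big(\frac1{\delta\sqrt d}\Big).
\]
Put $a=(1+c)/2$, and choose $t=a\sqrt{\log(1/\epsilon)}$ and $\delta=(c-a)\sqrt{\log(1/\epsilon)}$. The first term is then $2\epsilon^{a^2}$, a constant strictly below $2\epsilon$. The second tends to zero, since $d\geq100\log n$. Their sum is thus at most $2\epsilon$ for $n\geq n_0(c,\epsilon)$, which proves~\eqref{eq:fluct}.\qed

\end{document}
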